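# Adaptive Regularized Submodular Maximization over a Matroid: $1-1/e$ Is Unattainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of adaptively selecting an independent set of a matroid so as to maximize revenue minus cost. The revenue $g$ is adaptive monotone and adaptive submodular, and the cost $c$ is non-negative and modular. A $1-1/e$ fraction of the optimal revenue is known to be attainable under a cardinality constraint, and under any matroid in the non-adaptive setting. We prove that these results have no common generalization. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy achieves the ratio $0.549$, even with zero costs, a known prior and a partition matroid. Thus the ratio $1/2$ of the adaptive greedy policy is within $0.049$ of the best possible. We also determine part of the optimal trade-off between revenue and cost exactly. For every matroid and every rational $\beta\in(0,1]$, we give a policy $\pi^\beta$ such that
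$$g_{avg}(\pi^\beta)-c_{avg}(\pi^\beta)\ \ge\ \left(\beta-\tfrac{\beta^2}{2}\right)g_{avg}(\pi^o)-\beta\,c_{avg}(\pi^o)$$
for every feasible policy $\pi^o$. For all $\beta\le 1/2$, the coefficient $\beta-\beta^2/2$ is optimal unless $\mathrm{NP}=\mathrm{RP}$.

## 1 Introduction

Adaptive submodularity [10] extends diminishing returns to problems in which each selected item reveals a random state, such as active learning and viral marketing. Its appeal is that classical guarantees survive this extension. The greedy algorithm achieves $1-1/e$ under a cardinality constraint [15] and $1/2$ under a matroid constraint [9], and Golovin and Krause [10, 11] proved the same ratios for adaptive greedy policies. For matroids, however, the optimal classical ratio is $1-1/e$, attained by continuous greedy [7]. This ratio extends to stochastic items with independent states [1]. To our knowledge, whether it extends to adaptive submodular functions in general has remained open.

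The same question arises when items have costs. Tang and Yuan [17] introduced the adaptive regularized problem
$$\max_\pi\ g_{avg}(\pi)-c_{avg}(\pi),$$
where $g_{avg}$ and $c_{avg}$ denote expected revenue and expected cost. The objective can be negative, so guarantees have two coefficients. A policy $\pi$ is an *$(\alpha,\beta)$-approximation* if
$$g_{avg}(\pi)-c_{avg}(\pi)\ \ge\ \alpha\,g_{avg}(\pi^o)-\beta\,c_{avg}(\pi^o)$$
for every feasible policy $\pi^o$. For monotone revenue, Tang and Yuan obtain $(1-1/e,1)$ under a cardinality constraint. In the non-adaptive setting, the whole curve $(1-e^{-\beta},\beta)$, $\beta\in[0,1]$, is attainable over matroids up to an arbitrarily small error [8, 2].

We show that no point of this curve with $\beta>0$ is attainable adaptively. We prove three theorems, the last two assuming $\mathrm{NP}\ne\mathrm{RP}$.

1. For every matroid and every rational $\beta\in(0,1]$, there is a polynomial-time $(\beta-\beta^2/2,\beta)$-approximation (Theorem 4.4).
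2. For $\beta\le1/2$, the coefficient $\beta-\beta^2/2$ cannot be improved (Theorem 6.6).
3. With zero costs, no polynomial-time policy achieves the ratio $0.549$. For $1/2<\beta\le 1$, the coefficient $\beta-\beta^2/2$ is within $0.049$ of optimal (Theorem 6.7).

The hardness results hold for partition matroids with unit capacities, a state set of constant size, and a revenue that is a weighted coverage function in every realization.

The main obstacle is adaptive submodularity itself. An observation may never increase the expected marginal revenue of an item, so a valuable item must look valuable from the start. It can be hidden only among decoys that look equally valuable. Different histories need different decoys, and those decoys must be hidden in turn. We construct a finite prior that meets all these requirements at once. Under this prior, a policy is unlikely to select any optimal item unless it first satisfies a Boolean formula.

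## 2 Related Work

Sums of a monotone submodular function and a modular function were first studied by Sviridenko, Vondrák and Ward [16]. Feldman [8] introduced a time-varying distortion of the objective, which Harshaw et al. [12] turned into a discrete greedy rule and Tang and Yuan [17] made adaptive. Bodek and Feldman [2] proved that $1-e^{-\beta}$ is the optimal non-adaptive coefficient in the value oracle model. For adaptive submodular revenue over a general matroid, the best published ratio we know is the $1/2$ of [11], without costs. We know of no earlier hardness below $1-1/e$.

Our policy combines distortion with the residual random greedy algorithm of Buchbinder et al. [6]. The curve $\beta-\beta^2/2$ appears in the non-adaptive, cost-free analyses of that algorithm and of random-order greedy [5, 4]. Our contribution on the algorithmic side is a distortion that preserves this curve in the presence of costs and adaptivity.

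Buchbinder, Feldman, Filmus and Garg [4] construct coverage functions on which random-order greedy has ratio $7/12$ and $19/33$. There, greedy picks history-dependent elements that overlap the optimal elements of later parts. Our coverage function in Section 5 builds on that idea. Such examples defeat one algorithm, and continuous greedy still obtains $1-1/e$ on them. Our masking construction is what yields hardness for all efficient policies.

Kapralov, Post and Vondrák [14] prove a $1/2$ barrier for online submodular welfare, which relies on adversarial arrivals. Our policies know the entire instance and choose their own order. Our reduction also uses additive secret sharing, in the manner of [13].

## 3 Preliminaries

We write $x^+=\max\{x,0\}$, and $f(v\mid U)=f(U\cup\{v\})-f(U)$ for a set function $f$.

### 3.1 Items and States

There is a set $E$ of $n$ items and a finite set $O$ of states. A *realization* is a map $\phi:E\to O$. The random realization $\Phi$ has a known prior $p$, under which states may be correlated. Selecting $e$ is irrevocable and reveals $\Phi(e)$.

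A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. We consider only partial realizations of positive probability.

### 3.2 Revenue and Cost

A set $S$ earns revenue $g(S,\phi)\ge0$ and has cost $c(S)=\sum_{e\in S}c_e$, where $c_e\ge0$. Let
$$g(e\mid\psi)=\mathbb E\big[g(\mathrm{dom}(\psi)\cup\{e\},\Phi)-g(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\sim\psi\big].$$

**Definition 1 ([10]).** The function $g$ is *adaptive monotone* if $g(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is *adaptive submodular* if $g(e\mid\psi)\ge g(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

We assume both properties. The last inequality then also holds for $e\in\mathrm{dom}(\psi')$, since its right side is zero.

### 3.3 Problem Formulation

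A *policy* chooses the next item, or stops, based on its observations and its own random bits. Given a matroid $\mathcal M$ on $E$, let $\Omega$ be the set of policies whose selected set is always independent. The goal is to maximize the *profit* $g_{avg}(\pi)-c_{avg}(\pi)$ over $\Omega$.

Let $g_0=\mathbb E[g(\emptyset,\Phi)]$. If a policy selects $e_t$ after observing $\Psi_t$, then conditioning on the history at each step gives
$$g_{avg}(\pi)=g_0+\mathbb E\Big[\sum_t g(e_t\mid\Psi_t)\Big].\tag{3.1}$$

**Definition 2 ([10]).** The concatenation $\pi@\pi'$ executes $\pi$ and then executes $\pi'$ from a fresh start on the same realization.

Our policy needs only a value oracle for $g(e\mid\psi)$ and an independence oracle. In our hardness results, a *polynomial-time policy* is a randomized polynomial-time algorithm that receives a description of the instance and then selects items interactively. The quantities $g(S,\phi)$, $g(e\mid\psi)$ and $\Pr[\Phi\sim\psi]$ will all be computable in polynomial time from that description. The hardness holds even if the guarantee is required only against an optimal policy $\pi^o$.

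## 4 General Matroids: Adaptive Residual Distorted Greedy Policy

### 4.1 Design of $\pi^\beta$

Fix a rational $\beta\in(0,1]$. Let $k$ be the least positive integer such that $k\ge\mathrm{rank}(\mathcal M)$ and $\ell=\beta k$ is an integer. Add $k$ dummy items, which have zero cost, a constant state and no effect on revenue. Let $\mathcal M'$ be the rank-$k$ matroid in which $S$ is independent if $|S|\le k$ and $S\cap E$ is independent in $\mathcal M$.

Define
$$\mu_i=\Big(\frac{k-\ell}{k-i-1}\Big)^2\quad(-1\le i\le \ell-2),\qquad \mu_{\ell-1}=1,\qquad \lambda_i=\frac{1+\mu_i}2,$$
and let $H_i(\psi,e)=\lambda_i\,g(e\mid\psi)-c_e$.

**Algorithm 1: the policy $\pi^\beta$.** Start with $S_0=\emptyset$ and $\Psi_0=\emptyset$. For $i=0,\dots,\ell-1$:

1. Find a base $B_i$ of the contraction $\mathcal M'/S_i$ that maximizes $\sum_{e\in B_i}H_i(\Psi_i,e)$.
2. Select $e_i$ uniformly at random from $B_i$.
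3. Set $S_{i+1}=S_i\cup\{e_i\}$, and obtain $\Psi_{i+1}$ by adding the state of $e_i$ to $\Psi_i$.

Dummy items are discarded at the end. The policy is feasible and uses $O(nk)$ value oracle queries.

### 4.2 Performance Analysis

Fix $\pi^o\in\Omega$. Run it on the same realization with independent random bits, and pad its selected set with dummy items to a base $Y_0$ of $\mathcal M'$.

We maintain a base $Y_i\subseteq Y_0$ of $\mathcal M'/S_i$. By Brualdi's exchange theorem [3], there is a bijection $h_i:B_i\to Y_i$, equal to the identity on $B_i\cap Y_i$, such that $(Y_i\setminus\{h_i(e)\})\cup\{e\}$ is a base of $\mathcal M'/S_i$ for each $e\in B_i$. Put $o_i=h_i(e_i)$ and $Y_{i+1}=Y_i\setminus\{o_i\}$.

Conditioned on $\Phi$, $Y_0$ and the earlier iterations, $o_i$ is uniform in $Y_i$. Hence $o_0,o_1,\dots$ is a uniform sample without replacement from $Y_0$. Let
$$a_i=\mathbb E[g(e_i\mid\Psi_i)],\qquad x_i=\mathbb E[g(o_i\mid\Psi_i)].$$
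The guarantee follows from three lemmas.

**Lemma 4.1.** For $0\le i<\ell$, $\ \lambda_ia_i-\mathbb E[c_{e_i}]\ge\lambda_ix_i-c_{avg}(\pi^o)/k$.

*Proof:* By the choice of $B_i$, the average of $H_i(\Psi_i,\cdot)$ over $B_i$ is at least its average over $Y_i$. Take expectations, and note that $o_i$ is uniform in $Y_0$. $\square$

**Lemma 4.2.** For $0\le i<\ell$,
$$g_{avg}(\pi^o)\le g_0+\sum_{j<i}(a_j+x_j)+(k-i)x_i.$$

*Proof:* Let $\pi_i$ consist of the first $i$ iterations of $\pi^\beta$. By adaptive monotonicity and (3.1),
$$g_{avg}(\pi^o)\le g_{avg}(\pi^o@\pi_i)=g_{avg}(\pi_i@\pi^o).$$
The second phase of $\pi_i@\pi^o$ takes place after $\Psi_i$ has been observed. Adaptive submodularity and (3.1) therefore give
$$g_{avg}(\pi_i@\pi^o)\le g_0+\sum_{j<i}a_j+\mathbb E\Big[\sum_{o\in Y_0}g(o\mid\Psi_i)\Big].$$
Write $Y_0=\{o_0,\dots,o_{i-1}\}\cup Y_i$. The item $o_j$ contributes at most $x_j$, since $\Psi_j\subseteq\Psi_i$. The set $Y_i$ contributes $(k-i)x_i$. $\square$

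**Lemma 4.3.** Let $\omega_i=\lambda_i-\lambda_{i-1}$ for $0\le i<\ell$. Then
$$0\le(k-i)\omega_i\le2\lambda_i-1,\qquad \sum_{i>j}\omega_i=1-\lambda_j,\qquad\sum_i\omega_i=\beta-\beta^2/2.$$

*Proof:* We have $\mu_{i-1}=\mu_i\big(1-\frac1{k-i}\big)^2$. Hence $0\le\omega_i\le\mu_i/(k-i)$, and $\mu_i=2\lambda_i-1$. Both sums telescope, with $\lambda_{\ell-1}=1$ and $\mu_{-1}=(1-\beta)^2$. $\square$

**Theorem 4.4.** For every $\pi^o\in\Omega$,
$$g_{avg}(\pi^\beta)-c_{avg}(\pi^\beta)\ge(\beta-\beta^2/2)\,g_{avg}(\pi^o)-\beta\,c_{avg}(\pi^o).$$

*Proof:* Multiply the inequality of Lemma 4.2 by $\omega_i$ and sum over $i$. By Lemma 4.3, the coefficient of $a_j$ is $1-\lambda_j$, and the coefficient of $x_j\ge 0$ is $1-\lambda_j+(k-j)\omega_j\le\lambda_j$. Thus
$$
\begin{aligned}
(\beta-\beta^2/2)\,g_{avg}(\pi^o)&\le g_0+\sum_{j<\ell}\big((1-\lambda_j)a_j+\lambda_jx_j\big)\\
&\le g_0+\sum_{j<\ell}\big(a_j-\mathbb E[c_{e_j}]\big)+\frac{\ell}{k}\,c_{avg}(\pi^o)\\
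&=g_{avg}(\pi^\beta)-c_{avg}(\pi^\beta)+\beta\,c_{avg}(\pi^o).
\end{aligned}
$$
The second inequality is Lemma 4.1. $\square$

## 5 Partition Matroids: Masking the Optimal Solution

This section builds two ingredients of the hard instance. The first is a deterministic coverage function $f$, whose ground elements we call *moves* to distinguish them from items. The second is a distribution of *types*, which will decide the move that each item plays.

### 5.1 Design of $f$

Fix an integer $K\ge2$ and $\gamma\in\{1/4,1/2\}$. For $t\in[0,1]$, let
$$u(t)=\frac{\gamma}{\max\{\gamma,\min\{t,1-t\}\}}\in(0,1].$$
Set $m_0=1$. For $0\le s<K$, define
$$u_s=\frac{u(s/K)}K,\qquad u'_s=\frac{m_s-(K-s)u_s}{K},\qquad m_{s+1}=\Big(1-\frac1K\Big)m_s-\frac{s\,u_s}K.\tag{5.1}$$
Since $u_s\le1/K$, induction gives $m_s\ge1-s/K$. Hence $u'_s\ge0$ and $1=m_0\ge\dots\ge m_K\ge0$. The definitions also give
$$(K-s)u_s+Ku'_s=m_s,\qquad u_s+u'_s=m_s-m_{s+1},\qquad \min\{s,K-s\}\,u_s\le\gamma.\tag{5.2}$$

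For each index $j\in\{1,\dots,K\}$, create a *region* $R_j$ of weighted points. At each *level* $s\in\{0,\dots,K-1\}$, it has a point $P_{j,s}$ of weight $u_s$ and a point $P'_{j,s}$ of weight $u'_s$. It has one further point of weight $m_K$. By (5.2), its total weight is $1$.

For each $j$, the set $V_j$ consists of the following moves.

- The *optimal move* covers $R_j$.
- For each $X\subseteq\{1,\dots,K\}\setminus\{j\}$, the *decoy* $(j,X)$ has level $s=|X|$. It covers $P'_{i,s}$ for all $i$, and $P_{i,s}$ for all $i\notin X$. By (5.2), it covers weight $m_s$.
- The *filler* covers a private point of weight $\gamma$, outside all regions.
- The *null move* covers nothing.

For a set $U$ of moves, $f(U)$ is the total weight covered. All marginal values of $f$ lie in $[0,1]$.

Every move in $V_j$ *names* the index $j$, and the decoy $(j,X)$ also names the indices in $X$. Let $W(U)$ be the set of indices named by the moves in $U$. Let $\mathcal U_j$ be the family of sets $U$ that contain no optimal move, contain at most one move from each $V_i$, and satisfy $j\notin W(U)$. This family is closed under taking subsets.

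**Lemma 5.1.** If $U$ contains no optimal move and $|U|\le K$, then $f(U)\le\sum_{s<|U|}\max\{m_s,\gamma\}$.

*Proof:* Add the moves one at a time. The first decoy of level $s$ contributes $m_s$. If a decoy $(j',X')$ of level $s$ is already present, another decoy $(j,X)$ of that level contributes at most
$$|X'\setminus X|\,u_s\le\min\{s,K-s\}\,u_s\le\gamma.\tag{5.3}$$
Fillers and null moves also contribute at most $\gamma$. If $r$ distinct levels occur, then $f(U)\le\sum_{s<r}m_s+(|U|-r)\gamma$, because $m_s$ is non-increasing. $\square$

**Lemma 5.2.** For every $U\in\mathcal U_j$, there is a non-optimal move $b_j(U)\in V_j$ that names only indices in $W(U)\cup\{j\}$ and satisfies
$$f(b_j(U)\mid U)=\max_{v\in V_j}f(v\mid U).$$

*Proof:* Let $s$ be the least non-negative integer that is not the level of a decoy in $U$. Then $s\le|U|\le|W(U)|\le K-1$. Choose $X\subseteq W(U)$ with $|X|=s$. The decoy $(j,X)$ has marginal value $m_s$, and the filler has marginal value $\gamma$. Let $b_j(U)$ be the better of the two.

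A decoy of level at least $s$ has marginal value at most $m_s$. A decoy of lower level has marginal value at most $\gamma$, by (5.3). Finally, since $j\notin W(U)$, the decoys in $U$ cover both points of $R_j$ at every level below $s$. By (5.2), the optimal move has marginal value at most $m_s$. $\square$

### 5.2 Design of the Types

Fix $j$, and put $\delta=2^{-K-3}$ and $L=1+2/\delta$.

The *letters* are the sets in $\mathcal U_j$, ordered by inclusion, together with a symbol $\top$ that is declared to contain every letter. Let $b_j(\top)$ be the optimal move of $V_j$. A *type* is a word $w$ of length $1\le|w|\le L$ in which every two consecutive letters are incomparable.

A type $w$ with last letter $U$ *plays* the move $b_j(U)$ with probability $1-(|w|-1)\delta/2$, and plays the null move otherwise. Thus the one-letter type $\top$ always plays the optimal move, and a type of length $L$ always plays the null move.

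For $U\in\mathcal U_j$, the *signal* $\sigma_U(w)$ is obtained from $w$ by deleting the longest suffix whose letters all contain $U$. The signal may be the empty word, and $\sigma_\emptyset(w)$ always is. Applying the same deletion rule to signals, we have
$$\sigma_{U'}(w)=\sigma_{U'}(\sigma_U(w))\qquad\text{for }U'\subseteq U.\tag{5.4}$$

Fix a linear order on the letters that extends inclusion. Order the types lexicographically, treating the end of a word as *larger* than every letter. Let $\nu_j$ be the distribution that gives the $i$-th type probability proportional to $(\delta/2)^i$. Every type has positive probability. Within any nonempty set of types, the first has conditional probability at least $1-\delta/2$.

The next lemma is the core of the construction. Part (i) says that learning the type cannot make an item look much better than its signal already suggests. Part (ii) says that no signal points to an optimal move.

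For a type $w$ and any set $U$ of moves, let $D(w,U)$ be the expectation of $f(v\mid U)$ over the move $v$ played by $w$. It lies in $[0,1]$ and is non-increasing in $U$.

**Lemma 5.3.** Let $U\in\mathcal U_j$, let $y$ be a possible value of $\sigma_U$, and draw $\mathbf w$ from $\nu_j$ conditioned on $\sigma_U(\mathbf w)=y$.

(i) Every type $w$ with $\sigma_U(w)=y$ satisfies $D(w,U)\le\mathbb E[D(\mathbf w,U)]+\delta$.

(ii) With probability at least $1-\delta$, the move played by $\mathbf w$ is non-optimal and names only indices in $W(U)\cup\{j\}$.

*Proof:* Consider the class of types with signal $y$. Its members are the types of the form $yz$, where $z$ is a possibly empty word whose letters all contain $U$. If $y$ is nonempty, its last letter does not contain $U$.

*Case 1: the last letter $U'$ of $y$ is a proper subset of $U$.* Every letter containing $U$ is comparable with $U'$, so the class is $\{y\}$ and (i) is trivial. The move played is null or $b_j(U')$. Since $W(U')\subseteq W(U)$, Lemma 5.2 gives (ii).

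*Case 2: $|y|=L$.* The class is again $\{y\}$, and the move played is null.

*Case 3: neither of the above holds.* Then $|y|<L$, and $y$ is empty or ends in a letter incomparable with $U$. So $w^*=yU$ is a type in the class.

We claim that $w^*$ is the first member of the class. It precedes $y$, because $y$ ends where $w^*$ continues. Any other member continues $y$ with a letter that strictly contains $U$, because the letter $U$ cannot be followed by a letter containing $U$. Such a member comes after $w^*$.

Hence $\Pr[\mathbf w=w^*]\ge1-\delta/2$. The type $w^*$ plays $b_j(U)$ or the null move, which proves (ii).

Every member $w$ has length at least $|w^*|-1$. Its probability of playing a non-null move therefore exceeds that of $w^*$ by at most $\delta/2$. By Lemma 5.2, no move of $V_j$ has a larger marginal value at $U$ than $b_j(U)$. Since all marginal values lie in $[0,1]$,
$$D(w,U)\le D(w^*,U)+\delta/2\le\mathbb E[D(\mathbf w,U)]+\delta.\qquad\square$$

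## 6 Partition Matroids: Hardness of Approximation

### 6.1 Design of the Instance

Fix a rational price $\theta\in[0,1)$. Choose $N\ge2K$ such that $(1-\nu_j(\top))^N\le1/K$ for all $j$. Let $F$ be a 3-CNF formula with at least one clause, in which each variable occurs at most four times. Satisfiability of such formulas is NP-complete [18].

**Items.** The partition matroid allows one item from each of the following parts.

- Each of $E_1,\dots,E_K$ has $N$ *main items*, of cost $\theta$ each.
- The part $E_0$ has $N$ *doors*, of cost $0$, identified with $\mathbb Z_N$.
- Each variable of $F$ has a part containing its two *literals*, of cost $0$.

We call $C=E_0\cup\dots\cup E_K$ the set of *core items*.

**Hidden variables.** Each main item $e\in E_j$ has a type $w_e\sim\nu_j$ and a coin that is uniform in $\{1,\dots,L-1\}$. Its move is $b_j$ of the last letter of $w_e$ if the coin is at least $|w_e|$, and is null otherwise. This implements the playing probabilities of Section 5.2. Each clause $A$ has a uniform value $r_A\in\mathbb Z_N$. All types, coins and clause values are independent. The *true door* is $d=\sum_Ar_A$.

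**Messages.** For $S\subseteq C$, let $U_S$ be the set of moves of the main items in $S$. We call $S$ *open* if it contains the true door, two items of one part, or an item whose move is optimal. Otherwise $S$ is *sealed*. The message $Z_S$ lists:

- (a) the move of each main item in $S$, and whether each door in $S$ is the true door;
- (b) for each $j\ge1$ and each $e\in E_j$, the type $w_e$ if $S$ is open or $j\in W(U_S)$, and otherwise only the signal $\sigma_{U_S}(w_e)$.

In the last case $U_S\in\mathcal U_j$, so the signal is defined. The message $Z_\emptyset$ is constant.

**States.** Encode the messages as elements of a finite abelian group. Independently for each nonempty $S\subseteq C$, draw *shares* $(z_{S,e})_{e\in S}$ uniformly subject to $\sum_{e\in S}z_{S,e}=Z_S$. The state of a core item $e$ is the list $(z_{S,e})_{S\ni e}$. The state of a literal lists $r_A$ for each clause $A$ containing it. This defines the prior.

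**Revenue.** The state of a main item $e$ contains $z_{\{e\},e}=Z_{\{e\}}$, so it determines the move of $e$. We may therefore define
$$g(S,\phi)=f(U_{S\cap C})+1-2^{-|S\cap C|}.$$
The term $1-2^{-|S\cap C|}$ is the probability that $S$ meets a uniformly random subset of $C$. Hence $g(\cdot,\phi)$ is a weighted coverage function.

For fixed $K$, the core and the state set have constant, though very large, size. The core states depend on the clause values only through $d$. Given any consistent literal states, $d$ is either determined or uniform. So $g(S,\phi)$, $\Pr[\Phi\sim\psi]$ and $g(e\mid\psi)$ can be computed by enumeration in time polynomial in $|F|$. A realization can also be sampled in polynomial time, with exponentially small failure probability.

### 6.2 Hardness Analysis

We identify what a policy learns, verify that the instance is valid, and then compare policies that do and do not satisfy $F$.

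**Lemma 6.1.** Let $\psi$ be a partial realization and $S=\mathrm{dom}(\psi)\cap C$. Conditioning the hidden variables on $\psi$ is equivalent to conditioning on the value of $Z_S$ and the observed clause values. For an unselected item $e\in E_j$, the type $w_e$ is then either listed in $Z_S$, or distributed as $\nu_j$ conditioned on its listed signal. The coin of $e$ remains uniform and independent of $w_e$.

*Proof:* We first check that $Z_S$ determines $Z_{S'}$ for each $S'\subseteq S$. Part (a) of $Z_S$ determines part (a) of $Z_{S'}$, and hence determines $U_{S'}$ and whether $S'$ is open. Whenever $Z_{S'}$ lists a type, so does $Z_S$. Every signal in $Z_{S'}$ can be computed from the corresponding entry of $Z_S$, using (5.4) if that entry is a signal.

Now fix the hidden variables. If $S'\not\subseteq S$, the shares of $Z_{S'}$ held by $S$ are independent and uniform. If $S'\subseteq S$, they are uniform subject to their sum. So the probability of observing $\psi$ equals a fixed positive constant when the hidden variables produce the observed $Z_S$ and clause values, and is zero otherwise. This proves the first claim.

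For a fixed value of $Z_S$, part (a) determines $U_S$ and the form of every entry in (b). The conditioning event is therefore an intersection of separate conditions: one on the clause values, and one on the type and coin of each main item. For an unselected item, the condition involves only its type. The remaining claims follow from independence. $\square$

**Lemma 6.2.** The function $g$ is adaptive monotone and adaptive submodular.

*Proof:* Adaptive monotonicity holds because $g(\cdot,\phi)$ is monotone. Let $\psi\subseteq\psi'$ have core domains $S\subseteq S'$, and let $e\notin\mathrm{dom}(\psi')$. A literal always has marginal revenue $0$. A door has marginal revenue $2^{-|S|-1}$ at $\psi$, which is non-increasing in $S$. For a main item $e\in E_j$, Lemma 6.1 gives
$$g(e\mid\psi)=\mathbb E[D(w_e,U_S)\mid\Phi\sim\psi]+2^{-|S|-1}.\tag{6.1}$$

If $S=S'$, the distribution of $w_e$ is the same under $\psi$ and $\psi'$, so the two marginals are equal. If $Z_S$ lists $w_e$, neither term of (6.1) increases when we pass to $\psi'$.

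In the remaining case $S\subsetneq S'$, the set $S$ is sealed, and $U_S\in\mathcal U_j$. Any value $w$ of $w_e$ that is possible under $\psi'$ has the signal listed in $Z_S$. By Lemma 5.3(i),
$$D(w,U_{S'})\le D(w,U_S)\le\mathbb E[D(w_e,U_S)\mid\Phi\sim\psi]+\delta.$$
So the first term of (6.1) increases by at most $\delta$. A sealed set has at most $K+1$ items, so the second term decreases by at least $2^{-|S|-2}\ge2^{-K-3}=\delta$. $\square$

**Lemma 6.3.** If $F$ is satisfiable, every optimal policy $\pi^o$ satisfies
$$g_{avg}(\pi^o)\ge K-\frac1{1-\theta},\qquad c_{avg}(\pi^o)\le\theta K.$$

*Proof:* The cost bound holds for every feasible policy.

Consider the policy that selects the literals of a satisfying assignment, learns all clause values, and selects the door $d$. The set $\{d\}$ is open, so the policy learns all types. It then selects an item of type $\top$ from every main part that has one. By the choice of $N$, there are at least $K-1$ such parts in expectation. The regions are disjoint, so its profit is at least $(1-\theta)(K-1)$.

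A set with $h$ main items has revenue at most $h+1$ and cost $\theta h$. Hence $c_{avg}(\pi^o)\ge\theta(g_{avg}(\pi^o)-1)$, and
$$(1-\theta)(K-1)\le g_{avg}(\pi^o)-c_{avg}(\pi^o)\le(1-\theta)g_{avg}(\pi^o)+\theta.$$
Rearranging gives the revenue bound. $\square$

Let $\mathrm{sat}(\pi)$ be the probability that the literals selected by $\pi$ satisfy every clause, and put
$$T_K=\sum_{s<K}\big(\max\{m_s,\gamma\}-\theta\big)^+.$$

**Lemma 6.4.** Every $\pi\in\Omega$ satisfies $g_{avg}(\pi)-c_{avg}(\pi)\le T_K+2+K\cdot\mathrm{sat}(\pi)$.

*Proof:* Let $\pi'$ follow $\pi$, but stop just before selecting a literal that would make all clauses satisfied. The two runs differ with probability $\mathrm{sat}(\pi)$. Throughout the run of $\pi'$, some clause value is unobserved.

Consider a selection by $\pi'$, and let $S$ be the set of core items selected before it. Call the selection *lucky* in either of these cases:

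- it is the true door;
- it is an item of a main part $E_j$ whose move is optimal or names an index outside $W(U_S)\cup\{j\}$.

By induction, as long as no lucky selection has occurred, $S$ is sealed and $W(U_S)$ is exactly the set of indices of the main parts used so far. A feasible main item then lies in a part $E_j$ with $U_S\in\mathcal U_j$. By Lemmas 6.1 and 5.3(ii), it is lucky with conditional probability at most $\delta$.

A door is selected at most once. At that moment $S$ contains no door, so $Z_S$ depends only on types and coins. Since some clause value is unobserved, Lemma 6.1 shows that $d$ is conditionally uniform. The door is therefore lucky with probability $1/N$.

In total, a lucky selection occurs with probability at most $K\delta+1/N\le1/K$. If the two runs agree and no selection is lucky, then $\pi$ obtains no optimal move. By Lemma 5.1, its realized profit is then at most $T_K+1$. In every other case, its realized profit is at most $K+1$. Taking expectations proves the claim. $\square$

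To state the limit as $K\to\infty$, define
$$q(t)=t\,(1-u(t)),\qquad \eta(t)=\int_0^te^{x-t}q(x)\,dx,\qquad m(t)=1-t+\eta(t).$$

**Lemma 6.5.** Let $\beta\ge0$, and suppose that
$$\alpha>\beta\theta+\int_0^1\big(\max\{m(t),\gamma\}-\theta\big)^+dt.\tag{6.2}$$
Then, for every sufficiently large fixed $K$, no polynomial-time policy is an $(\alpha,\beta)$-approximation on the instances above, unless $\mathrm{NP}=\mathrm{RP}$.

*Proof:* Put $\eta_s=m_s-(1-s/K)$. By (5.1), $\eta_0=0$ and $\eta_{s+1}=(1-1/K)\eta_s+q(s/K)/K$. Thus
$$\eta_s=\frac1K\sum_{i<s}\Big(1-\frac1K\Big)^{s-1-i}q(i/K).$$
Since $q$ is continuous, $\eta_s-\eta(s/K)\to0$ uniformly in $s$ as $K\to\infty$. Hence $T_K/K$ tends to the integral in (6.2).

Suppose that $\pi$ is such a policy and that $F$ is satisfiable. Lemmas 6.3 and 6.4 give
$$\mathrm{sat}(\pi)\ge\alpha-\beta\theta-\frac{T_K}K-\frac1K\Big(2+\frac{\alpha}{1-\theta}\Big).$$
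For a sufficiently large fixed $K$, the right side is a positive constant independent of $F$.

Given $F$, build the instance, sample a realization and simulate $\pi$. Accept if the selected literals satisfy $F$. These literals are consistent, by the matroid constraint, so an unsatisfiable formula is never accepted. A satisfiable formula is accepted with constant probability. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$

The two hardness theorems follow from two choices of $\gamma$.

**Theorem 6.6.** Let $\beta\in(0,1/2]$ be rational and let $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy is a $(\beta-\beta^2/2+\epsilon,\ \beta)$-approximation over partition matroids. Thus Theorem 4.4 is tight for these $\beta$.

*Proof:* Take $\gamma=1/2$ and $\theta=1-\beta\ge\gamma$. Then $u\equiv1$ and $m(t)=1-t$. The right side of (6.2) equals
$$\beta(1-\beta)+\int_0^1(\beta-t)^+dt=\beta-\beta^2/2.\qquad\square$$

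**Theorem 6.7.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy $\pi$ guarantees
$$g_{avg}(\pi)\ge0.549\,\max_{\pi^o\in\Omega}g_{avg}(\pi^o)$$
for adaptive monotone, adaptive submodular $g$ over a partition matroid. Under the same assumption, no polynomial-time policy is a $(\beta-\beta^2/2+0.049,\ \beta)$-approximation for any rational $\beta\in(0,1]$.

*Proof:* Take $\gamma=1/4$, and let $I=\int_0^1\max\{m(t),1/4\}\,dt$. We show that $I<0.549$. Here
$$q(t)=\begin{cases}t-\frac14,&\frac14\le t\le\frac12,\\[2pt] t-\frac{t}{4(1-t)},&\frac12\le t\le\frac34,\\[2pt]0,&\text{otherwise.}\end{cases}$$
Integration gives
$$Q:=\int_0^1q(t)\,dt=\frac{1-\ln2}4=0.076713\ldots,\qquad\int_0^1t\,q(t)\,dt=\frac{41}{192}-\frac{\ln2}4=0.040254\ldots$$
So the density $q/Q$ has mean greater than $0.52$. Put $J=\eta(3/4)$. By Jensen's inequality,
$$0.0609<Q\,e^{0.52-0.75}\le J\le Q.$$

On $[0,3/4]$ we have $m(t)\ge1/4$. Since $\eta'=q-\eta$,
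$$\int_0^{3/4}m(t)\,dt=\frac{15}{32}+Q-J.$$
On $[3/4,1]$ we have $\eta(t)\le J$, so $\max\{m(t),1/4\}\le\frac14+\big(J-(t-\frac34)\big)^+$. The integral over this interval is at most $\frac1{16}+J^2/2$. As $-J+J^2/2$ is decreasing on $[0,1]$,
$$I\le\frac{17}{32}+Q-J+\frac{J^2}2<0.53125+0.07672-0.0609+0.00186<0.549.$$

For the first claim, take $\theta=0$. All costs vanish, and the right side of (6.2) equals $I$.

For the second claim, take $\theta=1-\beta$. Since $m(t)\ge1-t$,
$$\big(\max\{m(t),\gamma\}-\theta\big)^+\le(\beta-t)^++\max\{m(t),\gamma\}-(1-t).$$
The right side of (6.2) is therefore at most $\beta-\beta^2/2+(I-1/2)$, which is less than $\beta-\beta^2/2+0.049$. Lemma 6.5 gives both claims. $\square$

## 7 Conclusion

Assuming $\mathrm{NP}\neq\mathrm{RP}$, monotone adaptive submodular maximization over a matroid is strictly harder to approximate than its non-adaptive counterpart. Neither the guarantee of continuous greedy nor the cardinality guarantee of [17] extends to it. For the regularized problem, the optimal revenue coefficient is exactly $\beta-\beta^2/2$ when $\beta\le1/2$. We do not determine the exact coefficient for larger $\beta$. In particular, our results place the cost-free threshold between $1/2$ and $0.549$.
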